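# Quickest Change Detection in Statistically Periodic Processes with Unknown Pre- and Post-Change Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian change detection is studied for statistically periodic processes when neither the pre-change law nor the post-change law is known. It is shown that the Shiryaev rule designed for a pair of laws forms a saddle point of the Bayes risk with that pair, for every prior and every false alarm penalty, if and only if the pair bounds the uncertainty classes stochastically. This contains the exact optimality theorem available for a known pre-change law. Under a constraint on the worst-case probability of a false alarm, the minimax delay is determined up to a vanishing additive error, and an algorithm attaining it is given. The Shiryaev rule is proved to miss this delay by a positive constant, except in a degenerate case. A sharp universal bound on that constant is obtained.

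## 1. Introduction

In quickest change detection, the law of a sequence of observations changes at an unknown time. An alarm must be raised soon after that time and rarely before it [16]. In traffic counts and ECG recordings, the law varies periodically even in normal operation. The normal law must then be learned slot by slot, so it is uncertain as well.

In [1], such data are modeled by independent and periodically identically distributed (i.p.i.d.) processes. It is shown there that, for known laws, a Shiryaev rule with periodic thresholds is optimal.

In [13, Theorem 2.7], Oleyaeimotlagh, Banerjee, Taha and John allow the post-change law to be unknown. They prove that the rule designed for a least favorable law is exactly minimax when the post-change classes are stochastically bounded. They also require a geometric prior, continuous likelihood ratios, an attainable false alarm level, and a known pre-change law. Their theorem extends the i.i.d. result of Unnikrishnan, Veeravalli and Meyn [18]. Time-varying laws are treated in [12], and non-stationary least favorable laws and general priors in [9].

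An unknown pre-change law can be handled under Lorden's criterion [8, 12, 15, 18], because that criterion already maximizes over the pre-change data. The Bayesian problem with an unknown pre-change law is posed in [18, problem (6)]. It is observed in [18, Section III-D] that the law causing the most false alarms is not the law causing the longest delay, so the Shiryaev rule should not be expected to solve it. To our knowledge, the problem has remained open even for i.i.d. data.

In this paper, both laws are unknown. We call the Shiryaev rule designed for the least favorable pair the *plug-in rule*. We obtain three results, all of which include the i.i.d. case.

1. *Exact robust optimality.* In Section 2, we show that the plug-in rule is exactly minimax for the Bayes risk, for every prior, despite the conflict noted in [18]. Stochastic boundedness is necessary as well as sufficient for this saddle point property. For a known pre-change law, we recover [13, Theorem 2.7] without its conditions on the prior, the likelihood ratios and the level.

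2. *Minimax delay under a false alarm constraint.* In Section 3, we solve the problem of [18] up to $o(1)$, for a geometric prior and non-arithmetic log-likelihood ratios of finite mean. As the level tends to zero, the minimax delay exceeds the optimal delay for the least favorable pair by $\kappa/(I+d)+o(1)$. Here $I$ is the average Kullback–Leibler number, $d$ is the tail exponent of the prior, and $\kappa$ is an information deficit that we identify.

3. *Cost of the plug-in rule.* For the plug-in rule, $\kappa$ is replaced by a constant $\Delta$. Either this rule is exactly minimax at every level, or $\kappa<\Delta\le1$. In Section 4, we show that $(\kappa,\Delta)$ can be arbitrarily close to $(0,1)$.

We do not give an exact solution of the constrained problem at a fixed level in general.

Several tools are borrowed. The slopes of a concave optimal cost are read as performance measures in [4]. Our information number is the growth-rate criterion of [7]. Its duality theory for bounded variables is developed in [14], and the first step of Lemma 3.3 is a simple instance of that duality. The auxiliary one-sided test in Section 3.2 is a periodic version of one used by Lorden [11]. Expansions with $o(1)$ error for a known pre-change law appear in [6, 17].

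## 2. Robust Quickest Change Detection

### 2.1. Model and Problem Formulation

**Definition 2.1** ([1]). A process $\{X_n\}$ is i.p.i.d. with law $(f_1,\dots,f_T)$ if its terms are independent, $X_n$ has density $f_n$, and $f_{n+T}=f_n$ for all $n$.

Given the change point $\nu$, the observations are independent. They follow an i.p.i.d. law $F=(f_1,\dots,f_T)$ for $n<\nu$ and an i.p.i.d. law $G=(g_1,\dots,g_T)$ for $n\ge\nu$. The decision maker knows only classes $\mathcal Q_i$ and $\mathcal P_i$ with
$$f_i\in\mathcal Q_i,\qquad g_i\in\mathcal P_i,\qquad i=1,\dots,T.$$
As in [13], all densities are equivalent. We take them to be positive with respect to one $\sigma$-finite measure. The classes need not be convex or compact.

Let $\pi_k=\mathsf P(\nu=k)$, $\Pi_n=\mathsf P(\nu>n)$ and $\Pi_\infty=0$. We write $\mathsf P_k^{F,G}$ for the law given $\nu=k$, $\mathsf P^{F,G}$ for the law when $\nu\sim\pi$, and $\mathsf P_\infty^F$ for the law with no change. Stopping rules take values in $\{1,2,\dots,\infty\}$ and may use independent randomization. Put
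$$\mathrm{ADD}^{F,G}(\tau)=\mathsf E^{F,G}(\tau-\nu)^+,\qquad \mathrm{PFA}^F(\tau)=\mathsf P^{F,G}(\tau<\nu)=\mathsf E^F_\infty\Pi_\tau .$$
For a penalty $\lambda>0$ and a level $\alpha>0$, we study
$$\inf_\tau\sup_{F,G}\big[\mathrm{ADD}^{F,G}(\tau)+\lambda\,\mathrm{PFA}^F(\tau)\big]\tag{1}$$
and
$$\mathcal D(\alpha)=\inf_{\tau\in\mathbf C_\alpha}\sup_{F,G}\mathrm{ADD}^{F,G}(\tau),\qquad \mathbf C_\alpha=\Big\{\tau:\sup_F\mathrm{PFA}^F(\tau)\le\alpha\Big\}.\tag{2}$$

Fix laws $\bar F,\bar G$ in the classes, and let $L_n=\bar g_n(X_n)/\bar f_n(X_n)$. A bar on $\mathsf P$ or $\mathsf E$ refers to this pair. Let $\bar V(\lambda)$ and $\bar{\mathcal D}(\alpha)$ be the values of (1) and (2) when the laws are known to be $\bar F,\bar G$.

**Definition 2.2** ([10, 18]). The classes are *jointly stochastically bounded* by $(\bar F,\bar G)$ if, for all $i$, $f\in\mathcal Q_i$, $g\in\mathcal P_i$ and $t>0$,
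$$\mathsf P_f(L_i\ge t)\le\mathsf P_{\bar f_i}(L_i\ge t),\qquad \mathsf P_g(L_i\ge t)\ge\mathsf P_{\bar g_i}(L_i\ge t).\tag{3}$$

When each $\mathcal Q_i$ is a singleton, this is the condition of [13]. Quantile coupling of the independent coordinates gives the following consequence of (3).

**(M)** Consider a measurable function of $(L_1,L_2,\dots)$ that is bounded below and nondecreasing in each coordinate. Its mean does not decrease when densities $f_n$ are replaced by $\bar f_n$, or densities $\bar g_n$ by $g_n$. The reverse holds for nonincreasing functions.

### 2.2. Exactly Optimal Solution for Known Laws

Let $Y_0=0$ and $Y_n=(Y_{n-1}+\pi_n)L_n$, so that $Y_n=\sum_{k\le n}\pi_kL_k\cdots L_n$. A change of measure gives $\bar{\mathsf P}(\nu\le n<\tau)=\bar{\mathsf E}_\infty[Y_n;\tau>n]$. The risk of $\tau$ under $(\bar F,\bar G)$ is therefore $\bar{\mathsf E}_\infty[\sum_{n<\tau}Y_n+\lambda\Pi_\tau]$. The associated recursion is
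$$W_n(y)=\min\big\{\lambda\Pi_n,\ y+\bar{\mathsf E}_\infty W_{n+1}((y+\pi_{n+1})L_{n+1})\big\},\qquad n\ge1,\ y\ge0.\tag{4}$$
The next lemma is standard optimal stopping theory [1, 16], in the form that we need.

**Lemma 2.3.** *Equation (4) has a unique solution with $0\le W_n\le\lambda\Pi_n$. The first entry attains the minimum exactly when $y\ge A_n$, where $A_n\ge0$ is nondecreasing in $\lambda$. If the statistic is started from $Y_n=y$, then $\sigma_{n,y}=\inf\{j\ge n:Y_j\ge A_j\}$ minimizes*
$$\bar{\mathsf E}_\infty\Big[\sum_{j=n}^{\sigma-1}Y_j+\lambda\Pi_\sigma\Big]\tag{5}$$
*over $\sigma\ge n$, and the minimum is $W_n(y)$. In particular, $\tau_\lambda=\inf\{n\ge1:Y_n\ge A_n\}$ attains $\bar V(\lambda)$.*

*Proof.* Backward iteration of (4) from time $N$ is nonexpansive in the supremum norm, and $\lambda\Pi_N\to0$. This gives existence and uniqueness. By induction from $W_N=0$ and uniform convergence, $W_n$ is continuous and nondecreasing in $y$, and $W_n/\lambda$ is nonincreasing in $\lambda$. The claims about $A_n$ follow.

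The process $\sum_{i=n}^{j-1}Y_i+W_j(Y_j)$ is a $\bar{\mathsf P}_\infty$-submartingale, and a martingale up to $\sigma_{n,y}$. Stop it at $\sigma\wedge N$ and let $N\to\infty$, using $0\le W_N\le\lambda\Pi_N$. ∎

For a geometric prior, $\tau_\lambda$ is the periodic-threshold rule of [1, 13]; see (12) below.

### 2.3. Optimal Robust Algorithm for Unknown Pre- and Post-Change Laws

Our first main result is the following.

**Theorem 2.4.** *The classes are jointly stochastically bounded by $(\bar F,\bar G)$ if and only if, for every prior and every $\lambda>0$,*
$$\mathrm{ADD}^{F,G}(\tau_\lambda)+\lambda\,\mathrm{PFA}^F(\tau_\lambda)\le\bar V(\lambda)\qquad\text{for all }F,G.\tag{6}$$
*In that case, $\tau_\lambda$ is exactly optimal for (1).*

*Proof.* Every rule has risk at least $\bar V(\lambda)$ under $(\bar F,\bar G)$, so (6) implies optimality.

Assume (3). Set $A_0=\infty$, so that $\sigma_{0,0}=\tau_\lambda$, and use the convention $0\cdot\infty=0$. We split the future cost according to whether the change has already occurred:
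$$v_n(y)=\mathsf E_1^{F,G}(\sigma_{n,y}-n),\qquad u_n(y)=\sum_{k>n}\pi_k\mathsf E_k^{F,G}(\sigma_{n,y}-k)^++\lambda\mathsf E^F_\infty\Pi_{\sigma_{n,y}}.$$
The left side of (6) is $u_0(0)$. Write $\bar u_n,\bar v_n$ for these functions under $(\bar F,\bar G)$.

A larger starting value leads to an earlier alarm on every path, so $\bar v_n$ is nonincreasing. The main point is that $\bar u_n$ is nondecreasing for $n\ge1$, although its delay part is nonincreasing. Indeed, from $Y_n=y$ we have
$$Y_j=yL_{n+1}\cdots L_j+\sum_{k=n+1}^j\pi_kL_k\cdots L_j .$$
So the cost (5) of using $\sigma_{n,y'}$ from the state $y$ is $\bar u_n(y')+y\bar v_n(y')$. For $y<y'$, Lemma 2.3 gives
$$\bar u_n(y)+y\bar v_n(y)\le\bar u_n(y')+y\bar v_n(y')\le\bar u_n(y')+y\bar v_n(y).$$
Since $y\bar v_n(y)\le W_n(y)<\infty$, it follows that $\bar u_n(y)\le\bar u_n(y')$.

For $y\ge A_n$, we have $v_n(y)=0$ and $u_n(y)=\lambda\Pi_n$. For $y<A_n$, put $Y'=(y+\pi_{n+1})L_{n+1}$ and condition on $X_{n+1}$:
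$$v_n(y)=1+\mathsf E_{g_{n+1}}v_{n+1}(Y'),\qquad u_n(y)=\pi_{n+1}\mathsf E_{g_{n+1}}v_{n+1}(Y')+\mathsf E_{f_{n+1}}u_{n+1}(Y').\tag{7}$$
By (3) and the two monotonicity properties,
$$\mathsf E_{g_{n+1}}\bar v_{n+1}(Y')\le\mathsf E_{\bar g_{n+1}}\bar v_{n+1}(Y'),\qquad \mathsf E_{f_{n+1}}\bar u_{n+1}(Y')\le\mathsf E_{\bar f_{n+1}}\bar u_{n+1}(Y').\tag{8}$$

Define $u_n^N,v_n^N$ by replacing $\sigma$ with $\sigma\wedge N$ in the delays, and $\Pi_\sigma$ with $\Pi_\sigma1\{\sigma<N\}$. These functions vanish at $n=N$. For $n<N$, they satisfy (7) and the same stopping values. Backward induction with (8) gives $v_n^N\le\bar v_n$ and $u_n^N\le\bar u_n$. By monotone convergence, $u_0(0)\le\bar u_0(0)=\bar V(\lambda)$, which is (6).

Conversely, assume (6) and take $\pi_i=\pi_{i+1}=1/2$. By (4), $\tau_\lambda$ equals $i$ if $L_i\ge\lambda$, and $i+1$ otherwise. Its risk is
$$\tfrac12\mathsf P_{g_i}(L_i<\lambda)+\tfrac\lambda2\mathsf P_{f_i}(L_i\ge\lambda).$$
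Varying $f_i$ and $g_i$ one at a time in (6) gives (3) with $t=\lambda$. ∎

Thus a pre-change law that lengthens the delay saves at least as much in false alarm cost. We assume (3) from now on.

### 2.4. Consequences for the Constrained Problem

Let $k_0=\min\{k:\pi_k>0\}$. If $\alpha\ge\Pi_{k_0}$, the rule $\tau=k_0$ solves (2) with zero delay. By Lemma 2.3, $\tau_\lambda$ is nondecreasing in $\lambda$ on every path. Its one-sided limits $\tau_{\lambda-}$ and $\tau_{\lambda+}$ are therefore stopping rules.

**Theorem 2.5.** *For every prior and every $\alpha\in(0,\Pi_{k_0})$, there are $\lambda_\alpha>0$ and a rule $\bar\tau_\alpha\in\mathbf C_\alpha$ such that*
$$\mathrm{ADD}^{F,G}(\bar\tau_\alpha)\le\bar{\mathcal D}(\alpha)+\lambda_\alpha\big(\alpha-\mathrm{PFA}^F(\bar\tau_\alpha)\big)\qquad\text{for all }F,G,\tag{9}$$
*and $\mathrm{PFA}^{\bar F}(\bar\tau_\alpha)=\alpha$. The rule is either $\tau_{\lambda_\alpha}$ or an initial coin toss between $\tau_{\lambda_\alpha-}$ and $\tau_{\lambda_\alpha+}$. If the pre-change law is known, $\bar\tau_\alpha$ is exactly optimal for (2).*

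*Proof.* The function $p(\lambda)=\mathrm{PFA}^{\bar F}(\tau_\lambda)$ is nonincreasing. Comparison with $\tau=n$ gives $p(\lambda)\le n/\lambda+\Pi_n$, so $p(\infty)=0$. Also, $\pi_{k_0}\bar{\mathsf P}_{k_0}(\tau_\lambda>k_0)\le\bar V(\lambda)\le\lambda$. By equivalence of the densities, $p(0+)\ge\Pi_{k_0}$. Hence some $\lambda=\lambda_\alpha$ satisfies $p(\lambda+)\le\alpha\le p(\lambda-)$.

If $p(\lambda)=\alpha$, take $\tau_\lambda$. Otherwise, mix $\tau_{\lambda-}$ and $\tau_{\lambda+}$ to obtain false alarm probability $\alpha$ under $\bar F$. Each of these rules is nonincreasing in every $L_n$, so $\bar\tau_\alpha\in\mathbf C_\alpha$ by (M).

The concave function $\bar V$ is continuous on $(0,\infty)$. Fatou's lemma therefore extends (6) to $\tau_{\lambda\pm}$, and hence to $\bar\tau_\alpha$. Finally, $\bar V(\lambda)\le\bar{\mathcal D}(\alpha)+\lambda\alpha$. ∎

The last sentence of Theorem 2.5 contains [13, Theorem 2.7]. Periodicity was not used in this section, so both theorems also hold for arbitrary time-varying classes and laws.

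## 3. Minimax Delay Under a False Alarm Constraint

### 3.1. Assumptions and Information Numbers

In addition to (3), we assume the following.

- **(A1)** $\pi_k=\rho q^{k-1}$, where $0<\rho<1$ and $q=1-\rho$. Put $d=-\log q$.
- **(A2)** $I_i=D(\bar g_i\|\bar f_i)<\infty$ for each $i$. Put $\mathcal I_n=\sum_{j\le n}I_j$, $I=\mathcal I_T/T$ and $J=I+d$.
- **(A3)** Under $\bar G$, the sum $\sum_{i=1}^T(\log L_i+d)$ is not concentrated on $h\mathbb Z$ for any $h>0$.

Let $\Lambda_n=Y_n+q^n$. This is the likelihood ratio of $\bar{\mathsf P}$ to $\bar{\mathsf P}_\infty$ for $X_1,\dots,X_n$. Let $R_n=Y_n/q^n$ be the posterior odds of a change. By (3), $\mathsf E_{f_n}L_n\le1$. Hence $\Lambda_n$ is a supermartingale under every $\mathsf P^F_\infty$, with $\Lambda_0=1$.

An *$n$-sample score* is a bounded measurable function $\psi(X_1,\dots,X_n)$ such that $\mathsf E_\infty^Fe^\psi\le1$ for all $F$. Following [7, 14], define
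$$K_n=\sup_\psi\inf_{F,G}\mathsf E^{F,G}\psi,\qquad \bar K_n=\bar{\mathsf E}\log\Lambda_n,\qquad\gamma_n=K_n-\mathcal I_n,$$
where the supremum is over $n$-sample scores. The Donsker–Varadhan formula states that $D(P\|Q)$ is the supremum of $\mathsf E_P\psi-\log\mathsf E_Qe^\psi$ over bounded $\psi$. It gives $K_n\le\bar K_n$, with equality for singleton classes.

We use the following coupling, which exists by (3). Given $(F,G,\nu)$, the pairs $(X_j,\ell_j)$ are independent, $\ell_j$ has the law of $\log L_j$ under $\bar g_j$, and $\ell_j\le\log L_j$ for $j\ge\nu$. The last inequality is an equality when $G=\bar G$. Under a mixture of laws, $(F,G)$ is drawn first.

Let $\mathcal H_n$ be generated by $(F,G,\nu)$, the randomization, and the first $n$ pairs. Then $\ell_{n+1}$ is independent of $\mathcal H_n$. Put
$$S_n=\sum_{j\le n}(\ell_j+d),\qquad\theta_j=\log\frac{\Lambda_j}{\Lambda_{j-1}}-\ell_j,\qquad\text{so that}\quad\log(1+R_n)=S_n+\sum_{j\le n}\theta_j .\tag{10}$$
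Below, $C$ denotes constants that depend only on $\rho,\bar F,\bar G$.

**Lemma 3.1.** *For all $F,G$, we have $\mathsf E^{F,G}\theta_j^-\le Cjq^j$ and $\mathsf E^{F,\bar G}\theta_j\le0$.*

*Proof.* We have $\Lambda_j/\Lambda_{j-1}=(1-s_j)L_j+s_j$, where $s_j=q^j/\Lambda_{j-1}\in(0,1)$.

The event $\{\nu>j\}$ has probability $q^j$. On it, $\theta_j\ge\log s_j-|\ell_j|$, and $\mathsf E^F_\infty(-\log s_j)\le jd$ by Jensen's inequality.

On $\{\nu=k\}$ with $k\le j$, concavity of the logarithm gives $\theta_j\ge-s_j|\ell_j|$. There $\Lambda_{j-1}\ge\pi_k\exp(\sum_{i=k}^{j-1}\ell_i)$, and $\mathsf Ee^{-\ell_i}=1$. Hence $\mathsf E[s_j;\nu=k]\le q^j$. Since $\ell_j$ is integrable and independent of $\mathcal H_{j-1}$, summing over $k$ proves the first claim.

Now let $G=\bar G$. On $\{\nu\le j\}$, we have $\mathsf E[e^{\theta_j}\mid\mathcal H_{j-1}]=1$. On $\{\nu>j\}$, we have $\mathsf E[\Lambda_j/\Lambda_{j-1}\mid\mathcal H_{j-1}]\le1$ and $\mathsf E\ell_j\ge0$. Jensen's inequality gives the second claim. ∎

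Let $\varepsilon_m=\sum_{j>m}Cjq^j$, with the constant of the lemma. The series
$$\Theta(F)=\sum_{j\ge1}\mathsf E^{F,\bar G}\theta_j=\lim_n\big(\mathsf E^{F,\bar G}\log\Lambda_n-\mathcal I_n\big)$$
converges uniformly in $F$, and $\sum_{j>m}\mathsf E^{F,\bar G}|\theta_j|\le2\varepsilon_m$.

Among the laws $\mathsf P^{F,\bar G}$, the variable $\log\Lambda_n\ge-nd$ is stochastically largest under $\bar F$, by (M). It is therefore uniformly integrable over $F$. Applying (M) to $G$, and using $\mathsf E^{F,\bar G}\theta_j\le0$, we get
$$\mathsf E^{F,G}\min(\log\Lambda_n,B)\ge\mathcal I_n+\Theta(F)-o(1)\quad\text{as }B\to\infty,\text{ uniformly in }F,G.\tag{11}$$

### 3.2. Algorithm for the Constrained Problem

For $x,\epsilon\ge0$, consider
$$h_n(x,\epsilon)=\min\big\{1,\ x+q\,\bar{\mathsf E}_\infty h_{n+1}((x+\epsilon)L_{n+1}/q,\epsilon)\big\}.$$
The right side is a contraction on $T$-periodic sequences of bounded continuous functions. Its fixed point lies in $[0,1]$ and is nondecreasing in $x$. The second entry equals $1$ at exactly one point $x=a_n(\epsilon)\in[\rho,1]$, and this point is continuous in $\epsilon$.

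Substitution in (4) gives $W_n(y)=\lambda q^nh_n(y/(\lambda q^n),\rho/\lambda)$. Thus
$$\tau_\lambda=\inf\{n\ge1:R_n\ge\lambda a_n(\rho/\lambda)\}.\tag{12}$$
Define the periodic offsets $c_n=\log a_n(0)\in[\log\rho,0]$.

Let $m$ be a positive multiple of $T$. Choose an $m$-sample score $\psi_m$ with $\mathsf E^{F,G}\psi_m\ge K_m-1/m$ for all $F,G$. Put $b_\alpha=-\log(J\alpha)$ and $b=b_\alpha+\log(1+2J/m)$. The proposed rule is $\hat\tau_{m,\alpha}=\tau'\wedge\tau''$, where
$$\tau'=\inf\Big\{n\ge m:\psi_m+nd+\sum_{j=m+1}^n\log L_j\ge b+c_n\Big\},\qquad\tau''=\inf\{n\ge1:1+R_n\ge me^b\}.$$
The first test replaces the likelihood ratio of the first $m$ observations by a robust score. The second protects against a late change. After time $m$, both are scalar recursions.

To analyze the rule, define for $b\in\mathbb R$
$$\sigma(b)=\inf\{n\ge0:S_n\ge b+c_n\},\qquad\phi(b)=\mathsf E\sigma(b),\qquad z(b)=\mathsf Ee^{b-S_{\sigma(b)}},$$
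and let $w_n(b)=e^bh_n(e^{-b},0)$.

**Lemma 3.2.**

*(a) Each $w_n$ is nondecreasing and $\rho^{-1}$-Lipschitz, with $0\le w_n(b)\le e^b$. The process $n+w_n(b-S_n)$ is a submartingale. Moreover, $w_0=\phi+z$ and $0\le z\le1/\rho$.*

*(b) As $b\to\infty$, $z(b)\to1/J$. Both $w_0(b+t)-w_0(b)$ and $\phi(b+t)-\phi(b)$ tend to $t/J$, locally uniformly in $t$. Both are bounded in absolute value by $(1+|t|)/\rho$.*

*(c) After any finite stopping time, the conditional mean time for $S$ to rise by $y\ge0$ is at most $C(1+y)$.*

*Proof.* A change of measure in the equation for $h_n$ gives
$$w_n(b)=\min\{e^b,\ 1+\mathsf Ew_{n+1}(b-\ell_{n+1}-d)\}.\tag{13}$$
The first entry attains the minimum exactly when $b\le-c_n$. So $n+w_n(b-S_n)$ is a submartingale, and a martingale up to $\sigma(b)$. Since $\mathsf Ee^{-S_n}=q^n\to0$, optional stopping gives
$$w_0(b)=\min_{\sigma\ge0}\mathsf E[\sigma+e^{b-S_\sigma}]=\phi(b)+z(b).$$
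In particular, $w_0$ is nondecreasing. We have $z\le1/\rho$ because $c_n\ge\log\rho$. Using $\sigma(b)$ at the point $b+t$ gives
$$w_0(b+t)-w_0(b)\le(e^t-1)z(b),\qquad t\in\mathbb R.\tag{14}$$
Subdividing an interval yields the Lipschitz bound. The same argument applies from any starting time $n$, which proves (a).

The optimal rule for $w_n(y-\log\rho)$ waits for a rise of at least $y$. Its mean duration is at most $w_n(y-\log\rho)\le C(1+y)$. This proves (c).

For (b), the second entry in (13) exceeds $w_n(b)$ by at most $1$, and equals it when $b\ge-\log\rho$. By bounded convergence, $T+\mathsf Ew_0(b-S_T)-w_0(b)\to0$. By the Arzelà–Ascoli theorem, any sequence $b\to\infty$ has a subsequence along which $w_0(b+\cdot)-w_0(b)$ converges locally uniformly. The limit $\omega$ is Lipschitz and satisfies
$$\omega(0)=0,\qquad\omega(t)=T+\mathsf E\omega(t-S_T).$$

We use the Choquet–Deny lemma [5, Section XI.9]: if $S_T$ is non-arithmetic, every bounded uniformly continuous solution of $r(t)=\mathsf Er(t-S_T)$ is constant. It applies to $\omega(\cdot+s)-\omega$ for each $s$. Thus $\omega$ is additive, hence linear. Its slope is $1/J$ because $\mathsf ES_T=TJ$.

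Now let $b\to\infty$ in (14), and then let $t\to0$ from each side. This gives $z(b)\to1/J$. The claims for $\phi=w_0-z$ follow. ∎

### 3.3. Lower Bound on Detection Delay

Let $P$ be a finite mixture of the laws $\mathsf P^{F,G}$, and $Q$ a finite mixture of the laws $\mathsf P_\infty^F$. Let $Z_n$ be the likelihood ratio of $P$ to $Q$ for $X_1,\dots,X_n$. Given an $m$-sample score $\psi$, put $U_n=e^\psi\Lambda_n/(\Lambda_mZ_n)$ for $n\ge m$. Then
$$\log Z_n=\psi+\sum_{j=m+1}^n(\ell_j+\theta_j)-\log U_n.\tag{15}$$
Since $\Lambda_n$ is a $Q$-supermartingale, $U_n$ is a $P$-supermartingale in the filtration of the observations. Also, $\mathsf E_PU_m=\mathsf E_Qe^\psi\le1$.

The next lemma provides mixtures for which $\log Z_n$ cannot rise much above a random walk after time $m$. Write $\chi(x)=e^{-x}-1+x$ and $\log^-u=\max(-\log u,0)$.

**Lemma 3.3.** *Fix $N\ge m$ and an $m$-sample score $\psi$. There is a sequence of mixtures $P,Q$ and events $\mathcal E$ along which $P(\mathcal E)\to1$ and*
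$$\mathsf E_P\psi+\mathsf E_P\Big[\sum_{j=m+1}^N\theta_j^++\chi(\log^-U_\sigma);\ \mathcal E\Big]\le\mathcal I_m+\gamma_N+\varepsilon_m+o(1),\tag{16}$$
*uniformly over stopping rules $\sigma$ with $m\le\sigma\le N$. Consequently, $\gamma=\lim_n\gamma_n$ exists and is finite.*

*Proof.* For functions $\varphi(X_1,\dots,X_N)$ with $|\varphi|\le B$, put
$$\Phi(\varphi;P,Q)=\mathsf E_P\varphi-\mathsf E_Qe^\varphi+1.$$
These functions form a weak-\* compact convex subset of $L^\infty$. The map $\Phi$ is affine in $(P,Q)$. It is concave and weak-\* upper semicontinuous in $\varphi$, because $\mathsf E_Qe^\varphi$ is the supremum of $\mathsf E_Q[e^{\varphi'}(1+\varphi-\varphi')]$ over bounded $\varphi'$. Under these conditions, Fan's minimax theorem [3] gives $\max_\varphi\inf_{P,Q}\Phi=\inf_{P,Q}\max_\varphi\Phi$.

The left side is at most $K_N$. Indeed, if $s=\sup_Q\mathsf E_Qe^\varphi$, then $\varphi-\log s$ is a score and $1-s\le-\log s$. Choose $P,Q$ within $e^{-B}$ of the infimum on the right. Taking $\varphi$ to be $\log Z_N$ clipped to $[-B,B]$, we obtain
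$$\mathsf E_P\min(\log Z_N,B)\le K_N+2e^{-B}.$$
Let $\mathcal E=\{\log Z_N\le B\}$ and let $B\to\infty$. Since $\mathsf E_P\log^-Z_N\le1$, we get
$$P(\mathcal E)\to1,\qquad\mathsf E_P[\log Z_N;\mathcal E]\le K_N+o(1).$$

The inequality $-\log u\ge1-u+\chi(\log^-u)$ gives
$$-\log U_N\ge\chi(\log^-U_\sigma)+(1-U_\sigma)+(1-U_N/U_\sigma).$$
Both $U_\sigma$ and $U_N/U_\sigma$ are positive with mean at most one. So each of the last two terms has integral at least $-P(\mathcal E^c)$ over $\mathcal E$.

Now integrate (15), at $n=N$, over $\mathcal E$. The score is bounded and the $\ell_j$ have fixed integrable laws, so together they contribute $\mathsf E_P\psi+\mathcal I_N-\mathcal I_m+o(1)$. The negative parts of the $\theta_j$ contribute at least $-\varepsilon_m$. This proves (16).

Drop the nonnegative term in (16) and maximize over $\psi$. This gives $\gamma_m\le\gamma_N+\varepsilon_m$ for $N\ge m$. Also, $\gamma_N\le\bar K_N-\mathcal I_N\le0$ by Lemma 3.1. Hence $\gamma_n$ converges. ∎

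**Theorem 3.4.** *As $\alpha\to0$,*
$$\mathcal D(\alpha)\ge\phi(b_\alpha)-\frac1\rho-\frac\gamma J-o(1).$$

*Proof.* Fix a multiple $m$ of $T$. Let $\psi=\psi_m$ and $b=b_\alpha$, and put
$$\eta=\varepsilon_m+\sup_{N\ge m}(\gamma_N-\gamma_m)+2/m,\qquad\eta'=\chi^{-1}(\eta),$$
where $\chi$ is inverted on $[0,\infty)$. Both numbers tend to zero as $m\to\infty$.

Given $\alpha$, choose $N\ge m$ with $e^bq^N\le1/m$. The variable $H=\sum_{n=m}^Ne^{b+\|\psi\|_\infty-S_n+S_m}$ is integrable, and its law does not depend on $P$. By Lemma 3.3 and Jensen's inequality for $\chi$, we can choose $P,Q,\mathcal E$ with $P(\mathcal E^c)\le m^{-2}$, $\mathsf E_P[H;\mathcal E^c]\le1/m$, and
$$\mathsf E_P\psi\le K_m+\eta,\qquad\mathsf E_P\Big[\sum_{j=m+1}^N\theta_j^+;\mathcal E\Big]\le\eta,\qquad\mathsf E_P[\log^-U_\sigma;\mathcal E]\le\eta'\tag{17}$$
for all stopping rules $m\le\sigma\le N$. Below, $o(1)$ refers to $\alpha\to0$ with $m$ fixed. It is uniform in all these choices and in $\tau$.

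Let $\tau\in\mathbf C_\alpha$. Then $\mathsf E_Qq^\tau\le\alpha$, so $Q(\tau<m)\le\alpha q^{-m}$. We have $Z_m=e^\psi/U_m$. Splitting according to whether $\log^-U_m>m^2$ gives
$$P(\tau<m)\le(1+\eta')m^{-2}+e^{\|\psi\|_\infty+m^2}\alpha q^{-m}.$$
Take $\sigma=(\tau\vee m)\wedge N$. Then $\sigma\le\tau+m1\{\tau<m\}$ and $\mathsf E_P[q^\sigma/Z_\sigma]=\mathsf E_Qq^\sigma\le\alpha+q^N$. Since $\mathsf E\nu=1/\rho$ and $e^b\alpha=1/J$,
$$\sup_{F,G}\mathrm{ADD}^{F,G}(\tau)+\frac1\rho+\frac1J\ge\mathsf E_P\big[\sigma+e^{b-d\sigma-\log Z_\sigma}\big]-\frac{2+\eta'}m-o(1).\tag{18}$$

Bound the exponential below by $1_{\mathcal E}\,w_\sigma(b-d\sigma-\log Z_\sigma)$. By (15), (17) and Lemma 3.2(a), the expectation in (18) is at least
$$\mathsf E_P\big[\sigma+w_\sigma(b-\psi-dm-S_\sigma+S_m)\big]-\frac{\eta+\eta'}\rho-\frac1m .$$
Here the indicator was removed using the fact that the displayed $w_\sigma$ term is at most $H$.

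By the submartingale property, the last expectation is at least $m+\mathsf E_Pw_0(b-\psi-dm)$. By Lemma 3.2(b) and (17), this equals
$$\phi(b)+\frac1J+\frac{mI-\mathsf E_P\psi}J+o(1)\ \ge\ \phi(b)+\frac1J-\frac{\gamma_m+\eta}J+o(1).$$
Substitute in (18), let $\alpha\to0$, and then let $m\to\infty$. ∎

### 3.4. Optimality of the Proposed Algorithm

Our second main result shows that the lower bound is attained.

**Theorem 3.5.** *Assume (3) and (A1)–(A3). The limit $\kappa=\lim_n(\bar K_n-K_n)=\Theta(\bar F)-\gamma\ge0$ exists, and as $\alpha\to0$,*
$$\mathcal D(\alpha)=\phi(b_\alpha)-\frac1\rho-\frac\gamma J+o(1)=\bar{\mathcal D}(\alpha)+\frac\kappa{I+d}+o(1).\tag{19}$$
*If $m=m(\alpha)\to\infty$ slowly enough, then $\hat\tau_{m,\alpha}\in\mathbf C_\alpha$ for small $\alpha$, and its worst-case delay is $\mathcal D(\alpha)+o(1)$.*

*Proof.* Fix $m$. Let $\psi=\psi_m$, $b=b_\alpha+\log(1+2J/m)$ and $x=b-\psi-dm$. All $o(1)$ terms below are uniform in $F,G$, because $\psi$ is bounded.

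We first bound the probability of a false alarm. On $\{\tau''<\infty\}$, we have $q^{\tau''}\le\Lambda_{\tau''}e^{-b}/m$. So $\mathrm{PFA}^F(\tau'')\le e^{-b}/m$ by the supermartingale property.

Given $X_1,\dots,X_m$, the variable $q^{\tau'}$ is nondecreasing in the later $L_j$. By (M), its conditional mean is largest when these are generated by $\bar F$. A change of measure shows that it then equals $q^me^{-x}z(x)=e^{\psi-b}z(x)$. Since $\psi$ is a score,
$$\mathrm{PFA}^F(\hat\tau_{m,\alpha})\le e^{-b}\Big(\frac1J+\frac1m+o(1)\Big)=\alpha\,\frac{1+J/m+o(1)}{1+2J/m}.$$
This is at most $\alpha$ for small $\alpha$.

We next bound the delay. On $\{\nu\le m\}$, we have $\log L_j\ge\ell_j$ for $j>m$. The conditional delay given $\mathcal H_m$ is therefore at most
$$m-\nu+\phi(x)=\phi(b)-\nu+(mI-\psi)/J+o(1).$$
On $\{\nu>m\}$, let $M$ be the first multiple of $T$ with $M\ge\nu$. Then $1+R_n\ge\rho e^{S_n-S_M}$ for $n\ge M$. Since $c_n\ge\log\rho$, the conditional delay of $\tau''$ is at most $T+\phi(b+\log(m/\rho^2))$.

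By Jensen's inequality, $\mathsf E^{F,G}[\psi;\nu>m]=q^m\mathsf E_\infty^F\psi\le0$. Hence $\mathsf E^{F,G}[\psi;\nu\le m]\ge K_m-1/m$. Adding the two cases gives
$$\mathrm{ADD}^{F,G}(\hat\tau_{m,\alpha})\le\phi(b)-\mathsf E[\nu;\nu\le m]-\frac{\gamma_m-1/m}J+q^m\Big(T+\frac{\log(m/\rho^2)}J\Big)+o(1).$$
Also, $\phi(b)\le\phi(b_\alpha)+2/m+o(1)$. As $m\to\infty$, this matches Theorem 3.4. The first equality in (19) follows, and a diagonal choice of $m$ gives the last claim.

Finally, apply the first equality to the singleton classes $\{\bar f_i\},\{\bar g_i\}$. For these, $K_n=\bar K_n$, so
$$\bar{\mathcal D}(\alpha)=\phi(b_\alpha)-1/\rho-\Theta(\bar F)/J+o(1).\tag{20}$$
This gives the second equality. ∎

### 3.5. Performance of the Plug-In Rule

Let $\Delta=\Theta(\bar F)-\inf_F\Theta(F)$.

**Theorem 3.6.** *We have $\Delta\le1$, and as $\alpha\to0$,*
$$\sup_{F,G}\mathrm{ADD}^{F,G}(\bar\tau_\alpha)=\bar{\mathcal D}(\alpha)+\frac\Delta{I+d}+o(1).$$

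*Proof.* By (M), we may take $G=\bar G$. Let $\tilde\tau_x=\inf\{n\ge1:\log(1+R_n)\ge x+c_n\}$. We first show that
$$\mathsf E^{F,\bar G}(\tilde\tau_x\vee\nu)=\phi(x)-\Theta(F)/J+o(1)\quad\text{as }x\to\infty,\text{ uniformly in }F.\tag{21}$$

Fix $\delta\in(0,1)$ and a multiple $m$ of $T$. Put $\zeta=\log(1+R_m)$ and
$$\sigma^\pm=\inf\{n\ge m:\zeta+S_n-S_m\ge x\pm\delta+c_n\}.$$
The variable $\zeta$ is uniformly integrable over $F$. Lemma 3.2(b) and (10) give
$$\mathsf E\sigma^\pm=m+\mathsf E\phi(x\pm\delta-\zeta)=\phi(x)+\frac1J\Big(\pm\delta-\sum_{j\le m}\mathsf E\theta_j\Big)+o(1).$$
We compare $\tilde\tau_x$ with $\sigma^\pm$ using
$$\Xi_n=\sum_{j=m+1}^n\big[|\theta_j|+(1+|\ell_j+d|)1\{j\le\nu\}\big],\qquad\mathsf E\Xi_\infty\le2\varepsilon_m+Cq^m.$$

For the upper bound, let $s=\sigma^+\vee\nu$, which is an $\mathcal H$-stopping time. Then $s-\sigma^+\le\Xi_s$ and $\log(1+R_s)\ge x+\delta+c_{\sigma^+}-\Xi_s$. If $\Xi_s\le\delta$, then $s=\sigma^+$ and $\tilde\tau_x\vee\nu\le\sigma^+$.

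Otherwise, we use $1+R_n\ge\rho(1+R_s)e^{S_n-S_s}$ for $n\ge s$. It shows that $\tilde\tau_x$ has occurred once $S$ has risen by a further $\Xi_s-2\log\rho$. By Lemma 3.2(c),
$$\mathsf E(\tilde\tau_x\vee\nu)\le\mathsf E\sigma^++C\,\mathsf E[1+\Xi_\infty;\Xi_\infty>\delta]\le\mathsf E\sigma^++2C\delta^{-1}\mathsf E\Xi_\infty .$$

For the lower bound, suppose first that $\tilde\tau_x\ge m$. If $\Xi_{\tilde\tau_x}\le\delta$, then $\sigma^-\le\tilde\tau_x$ by (10). Otherwise, $\sigma^-$ has occurred once $S$ has risen by a further $\Xi_{\tilde\tau_x}-\log\rho$. On $\{\tilde\tau_x<m\}$, we use $\mathsf E[\sigma^-\mid\mathcal H_m]\le m+\phi(x)$. Therefore
$$\mathsf E\sigma^-\le\mathsf E\tilde\tau_x+2C\delta^{-1}\mathsf E\Xi_\infty+(m+\phi(x))\,\mathsf P(\tilde\tau_x<m).$$
By (M), the last probability is largest under $\bar F$. It is $o(1/x)$ because $\max_{n<m}\log(1+R_n)$ is integrable, while $\phi(x)=O(x)$. Letting $x\to\infty$, then $m\to\infty$, and then $\delta\to0$ proves (21).

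Each $\tau_\lambda$ has a positive false alarm probability under $\bar F$, since otherwise it would never stop. Hence $\lambda_\alpha\to\infty$. Put $x=\log\lambda_\alpha$. By (12) and the continuity of $a_n$, we have $\tilde\tau_{x-\delta}\le\bar\tau_\alpha\le\tilde\tau_{x+\delta}$ for each $\delta>0$ and all small $\alpha$. So, uniformly in $F$,
$$\mathrm{ADD}^{F,\bar G}(\bar\tau_\alpha)=\phi(\log\lambda_\alpha)-1/\rho-\Theta(F)/J+o(1).$$
At $F=\bar F$, the left side equals $\bar{\mathcal D}(\alpha)$ by Theorem 2.5. This proves the expansion.

Comparison with (20) gives $\phi(\log\lambda_\alpha)-\phi(b_\alpha)\to0$. Since $\phi$ is nondecreasing, Lemma 3.2(b) forces $\log\lambda_\alpha-b_\alpha\to0$, that is, $\lambda_\alpha\alpha\to1/J$. Now (9) gives $\Delta\le1$. ∎

Call a density $f\in\mathcal Q_i$ *visible* if $L_i$ has different laws under $f$ and $\bar f_i$.

**Theorem 3.7.**

*(a) If no density is visible, then $\bar\tau_\alpha$ is exactly optimal for (2), for every prior and every level in Theorem 2.5.*

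*(b) If some density is visible, then $\kappa<\Delta$. Thus $\bar\tau_\alpha$ is strictly suboptimal for all small $\alpha$.*

*(c) If some visible $f\in\mathcal Q_i$ has $D(f\|\bar f_i)<\infty$, then also $\kappa>0$.*

*Proof.* (a) Here $\mathrm{PFA}^F(\bar\tau_\alpha)=\alpha$ for all $F$, so (9) applies.

(b) Let $F'$ be $\bar F$ with $\bar f_i$ replaced by a visible $f$. We first show that $\Theta(F')<\Theta(\bar F)$, so that $\Delta>0$.

Couple $\mathsf P^{F',\bar G}$ with $\bar{\mathsf P}$, marking the variables of the latter by a star. Use the same $\nu$ and the same post-change data, with $L_j\le L_j^*$ for $j<\nu$. Then $\Lambda_n\le\Lambda_n^*$. The event $\{\nu=i+1,\ L_i<L_i^*\}$ has positive probability, and on it
$$\frac{\Lambda_n^*}{\Lambda_n}=1+\frac{Y_i^*-Y_i}{\Lambda_i}\exp\Big(-\sum_{j=i+1}^n\theta_j\Big).$$
This ratio has a limit greater than one, because $\sum_j|\theta_j|<\infty$ almost surely. Fatou's lemma for $\log(\Lambda_n^*/\Lambda_n)$ gives the claim.

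We next construct a score that improves on $\log\Lambda_n$. Let $n>m$ and $0<t<1$, and define
$$H=\min(\log\Lambda_m,B_0),\qquad\Gamma(t)=\log\bar{\mathsf E}e^{-tH},\qquad\psi=\min(\log\Lambda_n,B)-tH-\Gamma(t).$$
The variable $\Lambda_me^{-tH}$ is increasing in $\Lambda_m$. By the supermartingale property and (M),
$$\mathsf E_\infty^F[\Lambda_ne^{-tH}]\le\mathsf E^F_\infty[\Lambda_me^{-tH}]\le\bar{\mathsf E}_\infty[\Lambda_me^{-tH}]=e^{\Gamma(t)}.$$
So $\psi$ is a score. Moreover,
$$\psi+\Gamma(t)\ge(1-t)\min(\log\Lambda_n,B)+t\Big[\min\Big(\sum_{j=m+1}^n\ell_j,\,B-B_0\Big)-\sum_{j>m}\theta_j^-\Big].$$

Take expectations, let $B\to\infty$ using (11), and then let $n\to\infty$. Since $H$ is bounded, $\Gamma(t)=-t\bar{\mathsf E}H+o(t)$. With $\underline\Theta=\inf_F\Theta(F)$, we get
$$\gamma\ge\underline\Theta+t\big(\bar{\mathsf E}H-\mathcal I_m-\varepsilon_m-\underline\Theta\big)+o(t).$$
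The coefficient of $t$ tends to $\Delta>0$ as $B_0\to\infty$ and then $m\to\infty$. Fix $m$ and $B_0$ that make it positive, and take $t$ small. Then $\gamma>\underline\Theta$, which means $\kappa<\Delta$.

(c) Build $F'$ from this $f$, and let $P_t=(1-t)\bar{\mathsf P}+t\mathsf P^{F',\bar G}$. Write $D_n$ for the divergence between laws of $X_1,\dots,X_n$. The Donsker–Varadhan formula gives
$$K_n\le D_n(P_t\|\bar{\mathsf P}_\infty)=\mathsf E_{P_t}\log\Lambda_n+D_n(P_t\|\bar{\mathsf P}).$$
Let $M=\prod_{j<\nu}f_j'(X_j)/\bar f_j(X_j)$ and $r(x)=x\log x-x+1$. By data processing, $D_n(P_t\|\bar{\mathsf P})\le\bar{\mathsf E}\,r(1-t+tM)$ for all $n$.

As $t\to0$, the ratio $r(1-t+tM)/t$ tends to zero. By convexity, it is dominated by $r(M)$, whose mean is at most $D(f\|\bar f_i)/\rho$. Therefore
$$\gamma\le\Theta(\bar F)-t\big(\Theta(\bar F)-\Theta(F')\big)+o(t).$$
Taking $t$ small gives $\kappa>0$. ∎

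## 4. A Gaussian Example

Let $T=1$, $\mathcal Q_1=\{\mathcal N(\mu,1):\mu\le0\}$ and $\mathcal P_1=\{\mathcal N(\mu,1):\mu\ge a\}$, with $a>0$ and a geometric prior. Conditions (3), (A2) and (A3) hold for the means $0$ and $a$, and $I=a^2/2$. Theorems 3.6 and 3.7 give $0<\kappa<\Delta\le1$. The next result shows that the bound $1$ is sharp and that almost all of the plug-in rule's loss can be avoidable.

**Theorem 4.1.** *In this example, $\lim_{a\to0}\lim_{\rho\to0}\Delta=1$, while $\lim_{\rho\to0}\kappa=0$ for every $a>0$.*

*Proof.* Write $\Theta(\mu)$ for the value of $\Theta$ at pre-change mean $\mu$. Under $\bar G$, the recursion for $R_n$ and (10) give
$$\sum_j\theta_j=\log\Big(R_{\nu-1}+\rho\sum_{k\ge0}e^{-(S_{\nu-1+k}-S_{\nu-1})}\Big)-S_{\nu-1}.$$
The mean of $S_{\nu-1}$ does not depend on $\mu$. Let $\beta,\beta'$ be standard Brownian motions, independent of each other and of $\nu$. Reading the pre-change data backward, we obtain
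$$\Theta(0)-\Theta(\mu)=\mathsf E\log\frac{\Sigma+M_0}{\Sigma+M_\mu},\tag{22}$$
where
$$\Sigma=\sum_{k\ge0}e^{-\sqrt2\beta(kI)-k(I+d)},\qquad M_\mu=\sum_{k=1}^{\nu-1}e^{-\sqrt2\beta'(kI)-k(I-d-a\mu)}.$$

For $d\le I/2$, the integrand in (22) lies between zero and $\log\sum_{k\ge0}e^{-\sqrt2\beta'(kI)-kI/2}$. This bound is integrable, because the sum has a finite moment of order $1/4$. So, as $\rho\to0$, (22) tends to the same expression with $d=0$ and $\nu=\infty$. Call this limit $\Delta_0(\mu)$. Dominated convergence also gives $\Delta_0(\mu)\to0$ as $\mu\uparrow0$.

The constant $\Delta$ corresponds to $\mu=-\infty$, where $M_\mu=0$. Thus $\lim_{\rho\to0}\Delta=\mathsf E\log(1+M_0/\Sigma)$, with $d=0$ and $\nu=\infty$. As $a\to0$, the Riemann sums $I\Sigma$ and $IM_0$ converge almost surely to independent copies of $\int_0^\infty e^{-\sqrt2\beta(s)-s}ds$. By Dufresne's identity [2], this integral is the reciprocal of a standard exponential variable. For independent standard exponentials $E_1,E_2$, we have $\mathsf E\log(1+E_1/E_2)=1$. Fatou's lemma and $\Delta\le1$ give the first limit.

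For the second limit, fix $\delta\in(0,1)$ and let $O=\{X_1+\dots+X_r\le-r\delta/2\}$. Choose $r$ so that, with no change, $O$ has probability at most $\delta$ for $\mu\ge-\delta/4$ and at least $1-\delta$ for $\mu\le-\delta$. Take $\rho$ small enough that $1-q^r\le\delta$.

For $\mu\ge-\delta/4$ and $n\ge r$,
$$\mathsf E_\infty^\mu[\Lambda_ne^{1_O}]\le1+(e-1)\big(\mathsf P_\infty^\mu(O)+\mathsf E_\infty^\mu Y_r\big)\le1+4\delta.$$
For $\mu<-\delta/4$, the mean $\mathsf E_\infty^\mu\Lambda_n=q^n+\sum_{k\le n}\pi_ke^{a\mu(n-k+1)}$ tends to zero uniformly as $n\to\infty$. Hence $\min(\log\Lambda_n,B)+1_O-4\delta$ is a score for all large $n$.

If $\mu\le-\delta$, then $\mathsf P^{\mu,G}(O)\ge1-2\delta$, and $\Theta(\mu)\ge\Theta(0)-1$ by Theorem 3.6. If $\mu\ge-\delta$, then $\Theta(\mu)\ge\Theta(-\delta)$. So (11) gives
$$\kappa\le6\delta+\Theta(0)-\Theta(-\delta).$$
As $\rho\to0$, the right side tends to $6\delta+\Delta_0(-\delta)$. Now let $\delta\to0$. ∎

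## 5. Conclusions

We removed the assumption of a known pre-change law from robust Bayesian change detection in i.p.i.d. processes. For the Bayes risk, the plug-in Shiryaev rule remains exactly minimax, and joint stochastic boundedness characterizes its saddle point property. Under a false alarm constraint, we found the minimax delay up to a vanishing error and gave a rule that attains it. The plug-in rule exceeds this delay by $(\Delta-\kappa)/(I+d)+o(1)$, where $0<\Delta-\kappa\le1$ whenever the pre-change uncertainty affects the law of the likelihood ratios. The upper bound is sharp.
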